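# A characterization of nested knapsacks with the distributive property

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the sequences of positive integers $a_1,\dots,a_n$ for which, whatever the right-hand sides, the convex hull of the 0–1 solutions of the constraints $a_1x_1+\dots+a_kx_k\le r_k$, $k=1,\dots,n$, is the intersection of the $n$ individual knapsack polytopes. The class contains the weakly superincreasing, the divisible and the Fibonacci weights, each taken in non-increasing order. For every sequence in the class, lower bounds may be imposed as well, and we obtain a complete linear description, an $O(n^2)$ separation algorithm, a compact extended formulation and the integer decomposition property. Recognizing the class is coNP-complete.

*Keywords:* integer programming; knapsack polytope; superincreasing sequence

## 1. Introduction

Let $a_1,\dots,a_n$ be positive integers, given in a fixed but not necessarily monotone order. Write $A_k(x)=a_1x_1+\dots+a_kx_k$, with $A_0=0$. The object of this paper is the *nested knapsack polytope*
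$$Q(l,r)=\operatorname{conv}\{x\in\{0,1\}^n:\ l_k\le A_k(x)\le r_k,\ k=1,\dots,n\},\qquad l,r\in\mathbf Z_+^n .$$
For $l=0$ it is the polytope of the multiperiod knapsack problem [5]. Its individual constraints define the knapsack polytopes
$$P_k^{\le}(b)=\operatorname{conv}\{x\in\{0,1\}^n: A_k(x)\le b\},\qquad P_k^{\ge}(b)=\operatorname{conv}\{x\in\{0,1\}^n: A_k(x)\ge b\}.$$
Since the work of Crowder, Johnson and Padberg [4], it has been usual to convexify such a system one row at a time. In general something is lost in doing so (see e.g. [11]). We say that $a$ has the *distributive property* if nothing is ever lost, that is, if
$$Q(0,r)=\bigcap_{k=1}^n P_k^{\le}(r_k)\qquad\text{for all } r\in\mathbf Z_+^n. \tag{1.1}$$

Laurent and Sassano [9] proved that the minimal cover inequalities and the bounds describe $P_n^\le(b)$ for every $b$ exactly when the sorted weights are *weakly superincreasing*, i.e. $a_i\ge a_{i+1}+\dots+a_n$ for all $i$. For these weights each constraint above is a lexicographic bound on $x$. One of the upper bounds therefore implies all the others, and (1.1) holds. Muldoon, Adams and Sherali [12], and Gupte [7] for bounded integer variables, showed that in this lexicographic case one also has
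$$\operatorname{conv}\{x\in\{0,1\}^n: b'\le ax\le b\}=P_n^\ge(b')\cap P_n^\le(b)\qquad\text{for all integers } 0\le b'\le b. \tag{1.2}$$
Equal weights satisfy (1.1) and (1.2) for a different reason, namely total unimodularity. Complete descriptions of a single knapsack polytope are known in several other cases, notably for divisible weights [13]; see the survey [8].

This raises the question, which to our knowledge has not been considered, of which sequences have the distributive property. The answer is a relaxation of the superincreasing condition. Call $z\in\{0,\pm1\}^n$ *$k$-short* if its support is contained in $\{1,\dots,k-1\}$ and
$$0<az<a_k .$$
The sequence $a$ is *spaced* if there is no $k$-short vector for any $k$. It is *weakly spaced* if, for each $k$, no two $k$-short vectors have disjoint supports.

For example, $(3,3,2,2,2)$ is not weakly spaced, because $a_1-a_3=a_2-a_4=1<a_5$. Nor is it distributive. The point $(\frac12,\dots,\frac12)$ lies in $P_4^\le(5)\cap P_5^\le(6)$ and satisfies both constraints with equality, which no 0–1 vector does.

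We need some further terminology. An *$m$-decomposition* of $w\in\{0,\dots,m\}^n$ is a list of $m$ vectors of $\{0,1\}^n$ with sum $w$. A list of 0–1 vectors is *greedy* if any two of its members $u,v$ satisfy
$$A_{k-1}(u)<A_{k-1}(v)\ \Longrightarrow\ u_k\ge v_k\qquad\text{for } k=1,\dots,n. \tag{1.3}$$
The *convex envelope* of a function $F:\{0,1\}^n\to\mathbb R$ is the continuous piecewise linear function on $[0,1]^n$ given by
$$\hat F(x)=\min\Big\{\sum_v\lambda_vF(v):\ \sum_v\lambda_vv=x,\ \sum_v\lambda_v=1,\ \lambda\ge0\Big\}.$$
If $F\ge0$, then $\hat F$ vanishes exactly on the convex hull of the zeros of $F$. A *load function* is a function $v\mapsto f(A_k(v))$, for some $k$ and some convex $f:\mathbb R\to\mathbb R$.

Rule (1.3) is a form of list scheduling [6], and for equal weights it is essentially Ryser's construction of 0–1 matrices with prescribed margins [14]. For divisible weights, greedy packing rules are known to be optimal [3], and the cutting stock problem has the integer rounding property [10]. Improving a decomposition two vectors at a time is also a classical device; compare the sorting relations in [15, Chapter 14].

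We prove that $a$ has the distributive property if and only if it is weakly spaced. In that case the lower bounds can be convexified separately too, so (1.2) extends from superincreasing weights to divisible weights, Fibonacci weights and many others. For weakly spaced sequences we then describe all the polytopes $Q(l,r)$ and separate over them in $O(n^2)$ arithmetic operations. For arbitrary weights, even membership in one knapsack polytope is NP-complete [2]. Finally, we show that recognizing either (1.1) or (1.2) is coNP-hard. For (1.2) alone we prove that our condition is sufficient, and we do not claim that it is necessary.

## 2. Nested knapsacks with the distributive property

**Fact 2.1.** *Every $w\in\{0,\dots,m\}^n$ has a greedy $m$-decomposition $v^1,\dots,v^m$. For each $k$, the multiset $\{A_k(v^1),\dots,A_k(v^m)\}$ is the same for all greedy $m$-decompositions of $w$, and it has at most $k+1$ distinct values.*

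**Proof.** Condition (1.3) says that the ones in coordinate $k$ go to $w_k$ vectors with the smallest values of $A_{k-1}$, ties being broken arbitrarily. So a greedy decomposition can be built one coordinate at a time. The multiset for $k$ arises from the multiset for $k-1$ by adding $a_k$ to its $w_k$ smallest members. This splits at most one class of equal values. □

**Lemma 2.2.** *Let $a$ be weakly spaced. Let $u,v$ and $u',v'$ be 2-decompositions of the same vector, the second being greedy. Then $|A_k(u'-v')|\le|A_k(u-v)|$ for all $k$.*

**Proof.** The vectors $y=u-v$ and $y'=u'-v'$ belong to $\{0,\pm1\}^n$ and have the same support. We use induction on $k$, the case $k=0$ being trivial. Put $d=|A_{k-1}(y)|$ and $d'=|A_{k-1}(y')|$, so that $d'\le d$. If $y_k=0$ there is nothing to prove. Otherwise $|A_k(y')|=|d'-a_k|$ by (1.3), while $|A_k(y)|\ge|d-a_k|$.

Suppose that $|d-a_k|<|d'-a_k|$. Squaring gives $(d-d')(d+d'-2a_k)<0$, so $d'<d$ and $d+d'<2a_k$. Change the signs of $y$ and $y'$, if necessary, so that $A_{k-1}(y)=d$ and $A_{k-1}(y')=d'$. Take the vectors $(y+y')/2$ and $(y-y')/2$ and set their coordinates $k,\dots,n$ to zero. They have disjoint supports, and their weights $(d+d')/2$ and $(d-d')/2$ lie strictly between $0$ and $a_k$. Both are $k$-short, a contradiction. □

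An *exchange* replaces two members $u,v$ of a decomposition that do not form a greedy pair by a greedy 2-decomposition $u',v'$ of $u+v$.

**Lemma 2.3.** *Let $a$ be weakly spaced. Every decomposition becomes greedy after finitely many exchanges. If $v^1,\dots,v^m$ is greedy and $F$ is a sum of load functions, then*
$$\hat F\Big(\frac1m\sum_{j=1}^m v^j\Big)=\frac1m\sum_{j=1}^mF(v^j). \tag{2.1}$$

**Proof.** By Lemma 2.2, an exchange replaces the numbers $A_k(u),A_k(v)$ by two numbers that lie between them and have the same sum. Hence it does not increase the total of any load function over the decomposition.

For at least one $k$ the two numbers move strictly closer. Indeed, as the pair $u,v$ is not greedy, we may assume that $A_{k-1}(u)<A_{k-1}(v)$, $u_k=0$ and $v_k=1$ for some $k$. Swapping $u_k$ and $v_k$ strictly decreases $|A_k(u-v)|$, and by Lemma 2.2 the pair $u',v'$ does at least as well as the swapped pair. Thus each exchange decreases the total of $\sum_kA_k^2$, which is a non-negative integer, and the process terminates.

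Together with Fact 2.1, this shows that every greedy $m$-decomposition of a vector minimizes the total of $F$ among all its $m$-decompositions. Now let $x=\frac1m\sum_jv^j$. The minimum defining $\hat F(x)$ is attained at a rational $\lambda$, which corresponds to an $mm'$-decomposition of $mm'x$ for some $m'$. Repeating each $v^j$ $m'$ times gives a greedy $mm'$-decomposition of the same vector, and (2.1) follows. □

We come to the main result.

**Theorem 2.4.** *For positive integers $a_1,\dots,a_n$, the following statements are equivalent:*

(i) *$a$ is weakly spaced;*

(ii) *the convex envelope of any finite sum of load functions is the sum of their convex envelopes;*

(iii) *$Q(l,r)=\bigcap_{k=1}^n\big(P_k^\ge(l_k)\cap P_k^\le(r_k)\big)$ for all $l,r\in\mathbf Z_+^n$;*

(iv) *$a$ has the distributive property.*

**Proof.** (i) ⇒ (ii). By Fact 2.1, every rational $x\in[0,1]^n$ is the average of a greedy list. Applying (2.1) to the sum and to each summand gives the equality at $x$. It extends to all $x$ by continuity.

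(ii) ⇒ (iii). Write $t^+=\max\{t,0\}$ and set
$$F_{l,r}(v)=\sum_{k=1}^n\big[(l_k-A_k(v))^++(A_k(v)-r_k)^+\big]. \tag{2.2}$$
The envelope of $F_{l,r}$ vanishes exactly on $Q(l,r)$. The envelopes of the $2n$ summands are non-negative and vanish exactly on the polytopes $P_k^\ge(l_k)$ and $P_k^\le(r_k)$.

(iii) ⇒ (iv). Take $l=0$.

(iv) ⇒ (i). Suppose that $z,z'$ are $k$-short with disjoint supports, and that $az'\le az$. Let $S$ be the union of the supports and put $a(S)=\sum_{i\in S}a_i$. Consider the numbers $|\sum_{i\in S}\varepsilon_ia_i|$ with $\varepsilon\in\{\pm1\}^S$. Two of them are $az-az'$ and $az+az'$. So the two smallest distinct such numbers, $d<d'$, satisfy $d+d'\le2az<2a_k$. Consequently
$$\delta:=|d'-a_k|<a_k-d.$$
Set
$$r_{k-1}=\frac{a(S)+d}2,\qquad r_k=\frac{a(S)+a_k+\delta}2,$$
and let all other $r_j$ be equal to $a_1+\dots+a_n$. Let $x^*$ be $\frac12$ on $S\cup\{k\}$ and $0$ elsewhere.

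The set $S$ has a partition into two parts whose weights differ by $d$, and $S\cup\{k\}$ has one whose weights differ by $\delta$. Therefore $r_{k-1}$ and $r_k$ are integers, and $x^*$ is the midpoint of two vertices of $P_{k-1}^\le(r_{k-1})$ and also of two vertices of $P_k^\le(r_k)$. So $x^*$ belongs to the right-hand side of (1.1).

Let $v$ be a vertex of $Q(0,r)$ with support in $S\cup\{k\}$. The number $D(v)=2A_{k-1}(v)-a(S)$ has the form $\sum_{i\in S}\varepsilon_ia_i$, and $D(v)\le d$. If $v_k=1$, the $k$th constraint gives $D(v)\le\delta-a_k<-d$, and hence $D(v)\le-d'$. In both cases
$$2A_{k-1}(v)-a(S)+(d+d')v_k\le d .$$
At $x^*$ the left-hand side equals $(d+d')/2>d$. Any convex combination of 0–1 vectors that gives $x^*$ uses only vectors with support in $S\cup\{k\}$. Hence $x^*\notin Q(0,r)$. □

The last step uses only two consecutive upper bounds. So if convexification distributes over every such pair of constraints, it distributes over every nested system.

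Spaced sequences admit an explicit description, which shows how they extend the sequences of [9].

**Proposition 2.5.** *The sequence $a$ is spaced if and only if, for each $i$,*
$$a_i\ge a_{i+1}+\dots+a_n\qquad\text{or}\qquad a_i=a_{i+1}+\dots+a_j\ \text{ for some } j>i. \tag{2.3}$$
*If one arbitrary positive integer is inserted in a spaced sequence, either in front or at its place in non-increasing order, the result is weakly spaced.*

**Proof.** If (2.3) fails for $i$, let $k$ be the first index with $a_{i+1}+\dots+a_k>a_i$. Then $0<a_i-a_{i+1}-\dots-a_{k-1}<a_k$, which gives a $k$-short vector.

Conversely, assume (2.3), and let $\Sigma_k$ be the set of subset sums of $a_1,\dots,a_k$. We claim that every gap between consecutive elements of $\Sigma_k$ has the form $a_i-a_{i+1}-\dots-a_k$ with $i\le k$. This is clear for $k=1$. If it holds for $k-1$, then (2.3) shows that every gap $g$ of $\Sigma_{k-1}$ is at least $a_k$. Hence each gap of $\Sigma_k=\Sigma_{k-1}\cup(\Sigma_{k-1}+a_k)$ equals $a_k$ or some $g-a_k$, which proves the claim. The weight of a $k$-short vector would be a positive difference of two elements of $\Sigma_{k-1}$ smaller than $a_k$, and we have just seen that there is none.

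Now insert a new term in position $p$. There is no $k$-short vector for $k<p$. For $k>p$, every $k$-short vector has $p$ in its support. If $p>1$, then $a_p\le a_{p-1}$, so every $p$-short vector has $p-1$ in its support; otherwise it would be $(p-1)$-short. □

Condition (2.3) holds for weakly superincreasing weights and for the Fibonacci weights $\dots,8,5,3,2,1,1$. Divisible weights, where $a_{i+1}$ divides $a_i$ for all $i$, are spaced directly from the definition. In a non-increasing sequence every $k$-short vector has at least two non-zero entries, so every such sequence with $n\le4$ is weakly spaced.

The next two theorems describe the polytopes $Q(l,r)$, first in the original variables and then with additional ones.

Order $\{0,1\}^k$ by letting $u\prec v$ if $(A_k(u),\dots,A_1(u))$ is lexicographically smaller than $(A_k(v),\dots,A_1(v))$. Let $V_0$ consist of the empty vector. Given $V_{k-1}=\{v^1\prec\dots\prec v^k\}$, choose an index $j=j_k\in\{1,\dots,k\}$ and put
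$$V_k=\{(v^1,1),\dots,(v^j,1),(v^j,0),\dots,(v^k,0)\}. \tag{2.4}$$
This step is the usual staircase subdivision of a prism. We call the resulting sets $V=V_n$ *cells*. They depend on $a$ but not on $l$ and $r$.

Every function $F$ on a cell has a unique affine extension to $\mathbb R^n$. Indeed, the coefficient of $x_n$ must be $c_n=F(v^j,1)-F(v^j,0)$. Then $F-c_nx_n$ is a well-defined function on $V_{n-1}$, and we continue recursively. This takes $O(n^2)$ operations, and it gives integer coefficients if $F$ is integer-valued. In particular, $\operatorname{conv}V$ is a unimodular $n$-simplex. Let $h_V$ be the affine function that agrees on $V$ with the function $F_{l,r}$ of (2.2).

**Theorem 2.6.** *Let $a$ be weakly spaced. The simplices $\operatorname{conv}V$ form a unimodular triangulation of $[0,1]^n$, and every $Q(l,r)$ is a union of faces of this triangulation. Moreover,*
$$Q(l,r)=\{x\in[0,1]^n:\ h_V(x)\le0\ \text{ for every cell } V\}, \tag{2.5}$$
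*and the separation problem for $Q(l,r)$ can be solved in $O(n^2)$ arithmetic operations.*

**Proof.** Let $x\in[0,1]^n$, and suppose that $(x_1,\dots,x_{k-1})$ is the convex combination of $V_{k-1}$ with coefficients $\lambda_1,\dots,\lambda_k$. Choose $j$ with
$$\lambda_1+\dots+\lambda_{j-1}\le x_k\le\lambda_1+\dots+\lambda_j .$$
Splitting $\lambda_j$ between $(v^j,1)$ and $(v^j,0)$ expresses $(x_1,\dots,x_k)$ as a convex combination of $V_k$. Sorting $V_k$ amounts to merging two sorted lists by the value of $A_k$, with ties resolved in favour of last coordinate 1. So a cell $V$ with $x\in\operatorname{conv}V$ is found in $O(n^2)$ operations.

For any cell whose simplex contains $x$, the coefficients at stage $k$ arise from those at stage $k-1$ by giving last coordinate 1 to the first $x_k$ units of mass in the order $\prec$. By induction, the vertices with positive coefficient do not depend on the cell. Hence two simplices meet in the convex hull of their common vertices, and we have a triangulation.

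Write $F=F_{l,r}$. By (2.4) every cell $V$ is greedy, so (2.1) gives $\hat F(y)=h_V(y)$ at its barycentre $y$. For $v\in\{0,1\}^n$, write $y=\varepsilon v+(1-\varepsilon)y'$ with $0<\varepsilon<1$ and $y'\in\operatorname{conv}V$. Then
$$h_V(y)=\hat F(y)\le\varepsilon F(v)+(1-\varepsilon)h_V(y'),$$
whence $h_V(v)\le F(v)$. Thus the inequality $h_V\le0$ is valid for $Q(l,r)$.

Finally, let $x=\sum_{v\in V}\lambda_vv$ be the combination found above, so that $h_V(x)=\sum_v\lambda_vF(v)\ge0$. If $h_V(x)>0$, we have a valid inequality violated by $x$. If $h_V(x)=0$, every $v$ with $\lambda_v>0$ is feasible, and $x$ lies in a face of the triangulation contained in $Q(l,r)$. This proves the remaining assertions. □

For instance, take the single constraint $5x_1+3x_2+2x_3+x_4+x_5\le6$ and $(j_1,\dots,j_5)=(1,1,2,4,5)$. The members of the cell have supports $345$, $245$, $15$, $14$, $2345$, $145$, and they exceed the capacity by $0,0,0,0,1,1$. The resulting inequality is $2x_1+x_2+x_3+x_4+x_5\le3$.

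**Theorem 2.7.** *Let $a$ be weakly spaced. For every $b\in\mathbf Z_+$, the polytope $P_n^\le(b)$ has an extended formulation of size $O(n^3)$, and a linear function can be maximized over it in $O(n^3)$ arithmetic operations. Every $Q(l,r)$ has an extended formulation of size $O(n^4)$, which can be constructed in polynomial time.*

**Proof.** We first show that, for $k<j$, a half-open interval of length $a_j$ contains at most $k+1$ elements of the set $\Sigma_k$ of subset sums of $a_1,\dots,a_k$. For each element of $\Sigma_k$ in the interval, choose a 0–1 vector of that weight with support in $\{1,\dots,k\}$. Apply exchanges to this list until it is greedy.

Suppose that some exchange changes the multiset of weights, and consider the first one that does. It replaces $u,v$ by $u',v'$, where by Lemma 2.2 we may assume $au<au'<av$. Since $u'+v'=u+v$, each coordinate of $u'$ agrees with that of $u$ or with that of $v$. Also $av-au<a_j$. So $u'-u$ and $v-u'$ are $j$-short vectors with disjoint supports, a contradiction. The weights are therefore unchanged, and Fact 2.1 gives the bound $k+1$.

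Put $T_k=a_{k+1}+\dots+a_n$. In the usual dynamic programming network for $ax\le b$, layer $k$ has a node for each $s\in\Sigma_k$ with $s\le b$. The nodes with $s\le b-T_k$ can be merged into one, since all their completions are feasible. The interval $(b-T_k,b]$ splits into half-open intervals of lengths $a_{k+1},\dots,a_n$, so at most $(k+1)(n-k)$ other nodes remain.

The network thus has $O(n^3)$ nodes and arcs, and each layer is obtained from the preceding one by merging two sorted lists. Its source–sink paths correspond to the feasible 0–1 vectors. Hence its unit flow polytope projects onto $P_n^\le(b)$, and optimization is a longest path computation.

The same construction applies to each $P_k^\le(r_k)$, because initial segments of $a$ are weakly spaced. After complementing the variables, it applies to each non-empty $P_k^\ge(l_k)$. The last assertion now follows from Theorem 2.4(iii). □

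Let $M_{a,b}$ be the matrix whose rows are the incidence vectors of the minimal covers of $ax\le b$, i.e. of the minimal sets of weight greater than $b$. By [9], the max-flow–min-cut property of this clutter fails for some $b$ as soon as the sorted weights are not weakly superincreasing. For weakly spaced weights, integer rounding in the sense of Baum and Trotter [1] survives.

**Corollary 2.8.** *Let $a$ be weakly spaced. For every positive integer $m$, each integer vector of $mQ(l,r)$ is a sum of $m$ integer vectors of $Q(l,r)$. Moreover, for all integers $b$ with $0\le b<a_1+\dots+a_n$ and all $w\in\mathbf Z_+^n$,*
$$\max\{\mathbf 1y: yM_{a,b}\le w,\ y\ge0\text{ integer}\}=\big\lfloor\max\{\mathbf 1y: yM_{a,b}\le w,\ y\ge0\}\big\rfloor .$$

**Proof.** Take a greedy $m$-decomposition of an integer vector of $mQ(l,r)$. By (2.1), the function $F_{l,r}$ vanishes on all its members. This is the first assertion.

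For the second, let $m$ be the right-hand side; we may assume $m\ge1$. Take a feasible $y$ with $\mathbf 1y=m$, and put $w_i'=\min\{w_i,m\}$. Then $yM_{a,b}/m\le w'/m\le\mathbf 1$. The polytope $P_n^\ge(b+1)$ contains $yM_{a,b}/m$ and is closed under increasing coordinates within the cube, so it contains $w'/m$. By the first assertion, $w'$ is a sum of $m$ incidence vectors of covers. Each of these covers contains a minimal one. □

Condition (2.3) is easy to check. Unless P = NP, no polynomial-time test exists for the whole class, or for the weights that satisfy (1.2).

**Theorem 2.9.** *Even for non-increasing sequences, deciding whether $a$ has the distributive property is coNP-complete, and deciding whether $a$ satisfies (1.2) is coNP-hard.*

**Proof.** By Theorem 2.4, two $k$-short vectors with disjoint supports certify that the distributive property fails. Given a SUBSET SUM instance with positive integers $s_1,\dots,s_q$ and positive target $s$, we construct a sequence that is weakly spaced if the instance has no solution, and that violates (1.2) otherwise. Since (1.2) is a case of Theorem 2.4(iii), this proves both claims.

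We may assume that $s$ and all $s_i$ are multiples of 100. Put
$$B=s+\sum_is_i,\qquad B_i=10^iB,\qquad p_i=2B_i+s_i,\qquad e=B_1+\dots+B_q+s+9,$$
and
$$a=(p_q,\ e,\ B_q,\ p_{q-1},\ B_{q-1},\ \dots,\ p_1,\ B_1,\ 13,\ 9,\ 6,\ 6,\ 6).$$
Call the last five items *small* and the others *large*. We have $B_q<e<2B_q$ and $\sum_{i<j}(p_i+B_i)\le B_j/3+B<B_j$. So $a$ is non-increasing, and the large weights other than $e$ form a superincreasing sequence of multiples of 100.

We claim that some $\{0,\pm1\}$-combination of the large weights equals 9 if and only if the instance has a solution. Reduction modulo 100 shows that $e$ must have coefficient $+1$. So such a combination exists if and only if $e-9=\sum_i(\alpha_ip_i+\beta_iB_i)$ for some $\alpha_i,\beta_i\in\{0,\pm1\}$, that is,
$$\sum_i(2\alpha_i+\beta_i-1)B_i=s-\sum_i\alpha_is_i .$$
The left side is a multiple of $10B$ and the right side has absolute value at most $B$, so both must vanish. Since $|2\alpha_i+\beta_i-1|\le4$, the left side vanishes exactly when each $(\alpha_i,\beta_i)$ is $(0,1)$ or $(1,-1)$. The claim follows.

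*Case 1: there is no solution.* Then every non-zero value of a combination of large weights is at least 91 in absolute value. If item $k\ge3$ is large, every $k$-short vector uses $e$, because the other large weights form a spaced sequence. The indices $k\le2$ cannot give two disjoint supports.

If item $k$ is small, the large part of a $k$-short vector has weight zero, so its small part is a short vector of the sequence $(13,9,6,6,6)$. Two such vectors with disjoint supports would have to split $13,9,6,6$ into two pairs, each with difference strictly between 0 and 6. This is impossible, and so $a$ is weakly spaced.

*Case 2: there is a solution.* Then there are disjoint sets $X,Y$ of large items with weights $c+9$ and $c$, where $c$ is a multiple of 100. Denote the small items, in order, by $f,g,t_1,t_2,t_3$. The sets
$$Y\cup\{f\},\qquad X\cup\{g\},\qquad Y\cup\{t_1,t_2,t_3\}$$
have weights $c+13$, $c+18$, $c+18$. The sets
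$$Y\cup\{f,t_1\},\qquad X\cup\{t_2\},\qquad Y\cup\{g,t_3\}$$
have weights $c+19$, $c+15$, $c+15$. The two triples have the same average incidence vector $x$. Hence $x\in P_n^\ge(c+15)\cap P_n^\le(c+18)$, and $x_f=\frac13$.

However, the weight of any set containing $f$ is congruent modulo 100 to 13 or to a number between 19 and 49. So every 0–1 vector $v$ with $c+15\le av\le c+18$ has $v_f=0$, and (1.2) fails. □

**Remark 2.10.** Statement (iii) of Theorem 2.4 carries over to integer variables $0\le y_i\le u_i$ with weights $p_i$ and bounds $u_i\ge1$, provided that the sequence listing each $p_i$ consecutively $u_i$ times is weakly spaced. Indeed, suppose that $y$ lies in the integer hull of each single constraint, and give the value $y_i/u_i$ to each of the $u_i$ binary copies of $y_i$. Averaging over permutations of the copies shows that this point lies in each of the corresponding 0–1 knapsack polytopes. Now apply the theorem and add up the copies.

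The list is spaced when $p_i\ge\sum_{j>i}u_jp_j$ for all $i$, which recovers the distributive law of [7]. It is also spaced, for arbitrary bounds $u_i$, when each weight divides the preceding one. Consequently the description of the sequential knapsack polytope in [13], applied once to $y$ and once to $u-y$, gives a complete description of its two-sided version.
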